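\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\calx}{\mathcal{X}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vch}[1]{\mathbin{{}_{#1}{\sqcup}}}
\newcommand{\hch}[1]{\mathbin{{}_{#1}{\oplus}}}
\newcommand{\nul}{\overline{0}}
\newcommand{\tra}{\overline{I}}
\newcommand{\refines}{\sqsubseteq}
\newcommand{\vx}{\mathsf{x}}
\newcommand{\vy}{\mathsf{y}}
\newcommand{\vz}{\mathsf{z}}
\newcommand{\vY}{\mathsf{Y}}
\newcommand{\vU}{\mathsf{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cmp}[2]{\langle #1\prec #2\rangle}
\newcommand{\Err}{\mathrm{Err}}

\begin{document}
\title{Completeness and Undecidability in the Algebra of Information Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Am\'erico, Alvim and McIver proposed an algebra of channels based on parallel composition, visible choice and hidden choice. Its laws state that one design is at least as secure as another, whatever the components are. We ask whether all such laws can be found.

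We prove that, for every fixed finite set of at least two secrets, it is undecidable whether a refinement law holds for all finite channels. So no effective proof system is sound and complete. Parallel composition, fair visible choice, and the null and transparent channels suffice for this, and for a one-bit secret the two constants can be dropped.

In contrast, the laws that hold for all finite secret sets at once are decidable by linear programming. This covers all three operators, provided that the outputs of components are atomic. Without hidden choice, these laws follow from finitely many axiom schemes.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Few useful systems keep their secrets perfectly, so a designer usually has to choose among alternatives that all leak. \emph{Quantitative Information Flow} (QIF) models each alternative as a channel from secrets to observations and compares channels by \emph{refinement}. The relation $C\refines D$ means that no adversary, whatever its knowledge and goals, gains more from $D$ than from $C$~\cite{ACPS,MMSEM}. In statistics this is Blackwell's order on experiments~\cite{Blackwell}.

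Channels of real systems are too large to be compared directly. Am\'erico, Alvim and McIver~\cite{AAM} therefore proposed to build them from components and to reason with algebraic laws that hold for all components. They proved many such laws. Their programme leads to a basic question: is there a calculus that proves every valid law?

The answer depends on whether the set of secrets is known. Consider two designs with components $\vx$ and $\vy$. Each design publicly picks one of three behaviours with equal probability.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
\ Design A\ \ & \ run $\vx$ twice\ \ & \ run $\vy$ twice\ \ & \ publish the secret\ \ \\ \hline
\ Design B\ \ & \ run $\vx$ and $\vy$\ \ & \ run $\vx$ and $\vy$\ \ & \ publish nothing\ \ \\ \hline
\end{tabular}
\end{center}
If the secret is one bit, B is at least as secure as A for all components (Example~\ref{ex:bit}). Now let the secret be two uniform bits, and let $\vx$ and $\vy$ reveal one bit each. The adversary guesses the secret with probability $2/3$ in A and $3/4$ in B. Thus knowing the secret set yields additional laws. We show that these additional laws encode the halting problem.

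This paper makes the following contributions.
\begin{itemize}
\item For every finite secret set with at least two elements, we prove that validity of refinement laws is $\Pi^0_1$-complete (Theorem~\ref{thm:main}). Only parallel composition, fair visible choice, the null and transparent channels, and a bounded number of variables are needed. This is our main result.
\item For a one-bit secret we prove the same without constants (Theorem~\ref{thm:bit}). So the inequalities between products and visible mixtures of two-state experiments in Blackwell's order are undecidable.
\item For components with atomic outputs, we characterize and decide the laws of all three operators that hold for all finite secret sets (Theorem~\ref{thm:uniform}). Without hidden choice, the basic properties established in~\cite{AAM} are complete for these laws (Theorem~\ref{thm:axioms}).
\end{itemize}
Full proofs are given in Appendix~\ref{sec:proofs}.

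\paragraph{Plan of the paper.}
Section~\ref{sec:prelim} recalls the background, and Section~\ref{sec:laws} defines laws. Section~\ref{sec:uniform} treats the laws valid for all secret sets, and Section~\ref{sec:fixed} those valid for a fixed one. Section~\ref{sec:bit} examines one-bit secrets. Sections~\ref{sec:related} and~\ref{sec:conc} contain related work and conclusions.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Channels and refinement.}
Let $\calx$ be a finite set of secrets. A \emph{channel} is a stochastic matrix $C$ with rows indexed by $\calx$ and finitely many columns, called outputs. We write $C\refines D$ if $D=CK$ for some stochastic matrix $K$, and $C\approx D$ if refinement holds in both directions. The \emph{null} channel $\nul$ has the single output $*$. The \emph{transparent} channel $\tra$ outputs the secret.

\paragraph{Risks and the Coriaceous Theorem.}
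Take finitely many actions $w$ and losses $\ell(w,x)\ge0$ with $\min_w\ell(w,x)=0$ for each $x\in\calx$. The associated \emph{risk} is
\[
R(C)=\sum_{o}\psi\big(C(\cdot,o)\big),\qquad\text{where}\quad \psi(v)=\min_w\sum_x\ell(w,x)v_x .
\]
Up to a positive factor, the risks are the differences between the posterior $g$-vulnerabilities of $\tra$ and of $C$: put $\ell(w,x)=\pi(x)(\max_{w'}g(w',x)-g(w,x))$ for a prior $\pi$ and a gain function $g$. The Coriaceous Theorem~\cite{Blackwell,MMSEM} thus states that $C\refines D$ if, and only if, $R(C)\le R(D)$ for every risk $R$. Note that $R(\tra)=0$ and that $R$ is continuous in the entries of $C$.

\paragraph{Operators.}
We use the three operators of~\cite{AAM}. The \emph{parallel composition} $C\parallel D$ runs both channels independently on the same secret and outputs the pair of results. The \emph{hidden choice} $C\hch{p}D$ runs $C$ with probability $p$, and otherwise $D$, and outputs the result. The \emph{visible choice} $C\vch{p}D$ does the same, but pairs the result with a tag, $1$ or $2$, that names the branch. We have
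\begin{equation}\label{eq:linear}
R(C\vch{p}D)=pR(C)+(1-p)R(D).
\end{equation}
Parallel composition and visible choice are monotone for $\refines$, and hidden choice is not~\cite{AAM}.

\section{Laws of channel operators}
\label{sec:laws}

\emph{Terms} are built from variables, $\nul$ and $\tra$ by $\parallel$, $\vch{p}$ and $\hch{p}$, with rational $p\in(0,1)$. Variables range over channels whose outputs are \emph{atoms}: symbols that are not pairs, tags, secrets or $*$. Different variables may share atoms. This convention prevents an output of a component from being confused with a compound output. For terms without hidden choice it is no restriction, since the names of outputs then do not matter.

\begin{definition}[Validity]
A \emph{law} is an expression $s\refines t$ between terms. It is \emph{valid on $\calx$} if it holds for every assignment of channels on $\calx$ to its variables. It is \emph{uniformly valid} if it is valid on every finite $\calx$.
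\end{definition}

A \emph{monomial} is a parallel composition of variables. We write monomials multiplicatively, and the empty monomial is $\nul$. If $\alpha$ divides $\beta$, then $R(\beta)\le R(\alpha)$. A \emph{risk inequality} is an inequality $\sum_\beta G_\beta R(\beta)\ge0$ over finitely many monomials, with rational coefficients. It is valid on $\calx$ if it holds for all assignments and all risks.

\begin{proposition}[Risk inequalities are laws]\label{prop:risk}
From a risk inequality one can compute a law, built from the same variables and $\parallel$, $\vch{1/2}$, $\nul$, $\tra$, that is valid on the same secret sets. If $\sum_\beta G_\beta=0$, both constants can be avoided at the cost of one more variable.
\end{proposition}

\section{Laws valid for all secret sets}
\label{sec:uniform}

\subsection{A decision procedure}

An output of a term is a nested tuple. Its \emph{shape} is obtained by replacing each atom by a hole and each secret by a marker. A shape that contains a marker is \emph{revealing}. Resolving all choices in a term $t$ gives a random pair $(h,w)$, where $h$ is a shape and $w$ maps each hole to the variable that fills it. Its distribution $[t](h,w)$ is rational and computable from $t$. The \emph{shapes of $t$} are those of positive probability.

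\begin{definition}[Rewiring]
A \emph{rewiring} of $s$ into $t$ gives, for each non-revealing shape $h$ of $s$, a distribution $\kappa(\cdot\mid h)$ on pairs $(h',\iota)$. Here $h'$ is a non-revealing shape of $t$, and $\iota$ injects the holes of $h'$ into those of $h$. We require that, for all $(h',w')$,
\begin{equation}\label{eq:rewire}
\sum_{h,w,\iota\,:\ w\circ\iota=w'}[s](h,w)\,\kappa(h',\iota\mid h)\ \le\ [t](h',w').
\end{equation}
\end{definition}

A rewiring discards and rearranges the outputs of components without reading them. Nothing else is ever needed, unless the secret has been published.

\begin{theorem}[Uniform laws]\label{thm:uniform}
The law $s\refines t$ is uniformly valid if, and only if, there is a rewiring of $s$ into $t$. Hence uniform validity is decidable by linear programming.
\end{theorem}

\subsection{A complete set of axioms}

Consider the following schemes, which restate properties from~\cite{AAM}:
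\begin{gather*}
r\parallel s\approx s\parallel r,\qquad (r\parallel s)\parallel t\approx r\parallel(s\parallel t),\qquad r\parallel\nul\approx r,\qquad r\parallel\tra\approx\tra,\\
r\vch{p}r\approx r,\qquad r\vch{p}s\approx s\vch{1-p}r,\qquad (r\vch{p}s)\vch{q}t\approx r\vch{pq}(s\vch{q'}t),\\
r\parallel(s\vch{p}t)\approx(r\parallel s)\vch{p}(r\parallel t),\qquad r\refines\nul,
\end{gather*}
where $q'=(q-pq)/(1-pq)$. A law is \emph{derivable} if it follows from these by reflexivity, transitivity, and monotonicity of $\parallel$ and $\vch{p}$.

\begin{theorem}[Completeness]\label{thm:axioms}
Let $s$ and $t$ be free of hidden choice. Then $s\refines t$ is uniformly valid if, and only if, it is derivable. Moreover, if $s\refines t$ and $t\refines s$ are both valid on some $\calx$ with $|\calx|\ge2$, then both are derivable.
\end{theorem}

\section{Laws valid for a fixed secret set}
\label{sec:fixed}

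By Theorem~\ref{thm:axioms}, fixing the secret set adds no equivalences between terms without hidden choice. For refinement the situation is different.

\begin{theorem}[Undecidability]\label{thm:main}
Let $\calx$ be finite with $|\calx|\ge2$. The set of laws valid on $\calx$ is $\Pi^0_1$-complete. This remains true for laws built from $\parallel$, $\vch{1/2}$, $\nul$, $\tra$ and at most $|\calx|+r$ variables, where $r$ is an absolute constant.
\end{theorem}

\begin{corollary}[No complete calculus]\label{cor:calculus}
For such $\calx$, no proof system with a recursively enumerable set of theorems proves exactly the laws valid on $\calx$. No computable function of a law bounds the number of outputs needed in a counterexample.
\end{corollary}

The proof has two parts. We first encode a computation in an inequality about sums of real random variables. We then turn that inequality into a law.

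\subsection{The problem of forcing a computation}

Let $X_1,\dots,X_r$ be finitely supported real random variables. For a monomial $\alpha=\prod_i\vx_i^{\alpha_i}$, let $S_\alpha$ be a sum of independent variables, $\alpha_i$ of which are copies of $X_i$. A \emph{threshold form} is an expression
\[
\Psi(X,T)=F_0+\sum_{\alpha}F_\alpha\Pr[S_\alpha\le T]
\]
over finitely many nonempty monomials, with rational coefficients.

\begin{proposition}[Encoding]\label{prop:sums}
There are a constant $r$, a $\Sigma^0_1$-complete set $\mathcal H\subseteq\mathbb N$, and a computable map from $w\in\mathbb N$ to threshold forms $\Psi_w$ in $r$ variables, such that:
\begin{enumerate}
\item if $w\notin\mathcal H$, then $\Psi_w(X,T)\ge0$ for all $X$ and all $T\in\reals$;
\item if $w\in\mathcal H$, then $\Psi_w(X,6)<0$ for some nonnegative $X_1,\dots,X_r$.
\end{enumerate}
\end{proposition}

A law has no hypotheses, so any structure we need must be forced by the inequality itself. We construct a form whose infimum is attained by an infinite \emph{ladder}, in which finitely many distributions take turns to place mass at smaller and smaller scales. Departures from the ladder raise the value in proportion to the misplaced mass. On a ladder a sum is governed by its largest term. This lets a fixed list of monomials check one step of a counter machine at every scale.

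\subsection{The problem of arbitrary adversaries}

Let $|\calx|=k+1$. An observation now carries $k$ likelihood ratios, and the adversary may combine them using any number of actions. We must force it to act as a threshold on a single ratio, although a law can name neither secrets nor actions.

Given $\Psi$, let $\tau$ be a common multiple of its monomials. Take new variables $\vy_1,\dots,\vy_k,\vz$ and put
\[
\vY=\prod_{i\le k}\vy_i,\qquad \vU=\prod_{i<k}\vy_i,\qquad
\omega_j=\tau\prod_{i\ne j}\vy_i^{k^2+1}\ \ (j<k),\qquad \omega_k=\prod_{i\neq k}\vy_i^{k^2+1}.
\]
Every summand of the penalty
\[
\Pi=R(\vz\vY)+\sum_{j\le k}\big(R(\nul)-R(\vz\omega_j)\big)+\sum_\alpha\big(R(\vY\alpha)-R(\vY\vU^2\alpha)\big)
\]
is nonnegative. If $\Pi$ is small, no $\vy_j$ can be replaced by copies of the others. We show that each $\vy_j$ must then be responsible for a different likelihood ratio. The last sum makes the $\vx_i$ irrelevant in $k-1$ of these ratios, so only one is left.

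\begin{theorem}[Transfer]\label{thm:transfer}
For each $k\ge1$ there is an integer $K$ such that, for every threshold form $\Psi$, the risk inequality
\begin{equation}\label{eq:transfer}
F_0R(\nul)+\sum_\alpha F_\alpha R(\vY\alpha)+K\Big(\sum_\alpha|F_\alpha|\Big)\Pi\ \ge\ 0
\end{equation}
has the following properties on a set of $k+1$ secrets.
\begin{enumerate}
\item It is valid if $\Psi(X,T)\ge0$ for all $X$ and $T$.
\item It is not valid if $\Psi(X,T)<0$ for some nonnegative $X$ and $T$.
\end{enumerate}
\end{theorem}

\section{Case study: one-bit secrets}
\label{sec:bit}

Let $\calx=\{0,1\}$. The function $v\mapsto\psi(1,v)$ is concave, piecewise linear, zero at $0$ and eventually constant. It is therefore a nonnegative combination of functions $\min(1,\lambda v)$. As the two secrets can be exchanged, a risk inequality is valid as soon as it holds, for all assignments, for the risks
\begin{equation}\label{eq:binary}
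R(C)=\sum_o\min\big(C(0,o),\lambda C(1,o)\big),\qquad\lambda\ge1 .
\end{equation}
These satisfy $R(\nul)=1$.

\begin{example}\label{ex:bit}
The law of Section~\ref{sec:intro} says that $R(\vx^2)+R(\vy^2)\le1+2R(\vx\vy)$. By continuity we may assume that all channel entries are positive. As in~\cite{MPST}, the risk~\eqref{eq:binary} equals $\Pr[L\le T]$, where $L=\log(C(0,o)/C(1,o))$ with $o$ drawn from row $0$, and $T-\log\lambda$ is an independent standard exponential variable. Parallel composition adds independent copies of $L$. The law follows because $X+X'\le T$ and $Y+Y'\le T$ together imply $X+Y\le T$ or $X'+Y'\le T$. \qed
\end{example}

For the risks~\eqref{eq:binary}, repeating a channel helps unless the channel is useless or perfect.

\begin{proposition}[Three runs]\label{prop:three}
Every risk of the form~\eqref{eq:binary} satisfies
\[
R(C)-R(C\parallel C\parallel C)\ \ge\ R(C)\,(1-R(C))/8 .
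\]
\end{proposition}

This allows a variable to take over the role of $\tra$.

\begin{theorem}[Undecidability without constants]\label{thm:bit}
Validity on $\{0,1\}$ is $\Pi^0_1$-complete for laws built from $\parallel$, $\vch{1/2}$ and a fixed number of variables.
\end{theorem}

\section{Related work}
\label{sec:related}

The closest work is that of Am\'erico et al.~\cite{AAM}, from which the operators and the schemes of Section~\ref{sec:uniform} are taken. Alvim et al.~\cite{ACKP} give laws for the two choice operators, and Kawamoto et al.~\cite{KCP} and Engelhardt~\cite{Engelhardt} study extensions of parallel composition. These papers prove particular laws and bounds. To our knowledge, the decidability of the set of all laws had not been settled. Bonchi and Cioffo~\cite{BC} completely axiomatize the equality of given probabilistic circuits, whereas our laws concern refinement and quantify over components of unbounded size.

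In statistics, Mu et al.~\cite{MPST} and Farooq et al.~\cite{FFHT} study Blackwell's order between high powers of given experiments. The representation in Example~\ref{ex:bit} is from~\cite{MPST}. Theorem~\ref{thm:transfer} forces an approximate representation of that kind for any number of secrets. The coupling behind Theorem~\ref{thm:axioms} is analogous to the ordering of sampling plans studied by Torgersen~\cite{Torgersen}.

Undecidability is known for inequalities between graph densities~\cite{HN}, for conditional information inequalities~\cite{Li}, and, by a recent preprint, for unconditional ones~\cite{Bag}. From Hatami and Norine~\cite{HN} we borrow the strategy of forcing an extremal structure by a valid inequality with a large coefficient. Our extremal structure is different, as are the quantities that can be measured. Distributions spread over many scales, on which sums behave like maxima, appear in the optimization problems of Bellec and Fritz~\cite{BF} and of Zaytsev and Bellec~\cite{ZB}. The simulation of machines by piecewise linear maps is classical; see Siegelmann and Sontag~\cite{SS}.

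\section{Conclusions and future work}
\label{sec:conc}

Reasoning with the three operators can be fully automated when nothing is assumed about the finite secret set and outputs are atomic. Once a set of at least two secrets is fixed, every sound effective calculus misses some valid law. This already happens for the two monotone operators.

Two questions are left open. We do not know whether Theorem~\ref{thm:main} holds without $\tra$ for three or more secrets. We also do not know how far Theorem~\ref{thm:uniform} extends to terms with cascading, or to components whose outputs are not atomic.

\appendix
\section{Proofs of technical results}
\label{sec:proofs}

\subsection{Proofs of Section~\ref{sec:laws}}

\begin{proof}[of Proposition~\ref{prop:risk}]
Scale the coefficients to integers. Form one list with $-G_\beta$ copies of each $\beta$ with $G_\beta<0$, and another with $G_\beta$ copies of each $\beta$ with $G_\beta>0$. Pad both with $\tra$ to a common length $2^j$. Let $s$ and $t$ be balanced trees of fair visible choices over the two lists. By~\eqref{eq:linear}, $R(t)-R(s)=2^{-j}\sum G_\beta R(\beta)$, so $s\refines t$ is the required law.

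If $\sum G_\beta=0$, first multiply every monomial by a new variable $\vz$. This preserves validity, since $C\mapsto R(\vz\parallel C)$ is a sum of risks, one for each output of $\vz$. It preserves invalidity, since $\vz$ may be null. Now no monomial is empty. The two lists have equal length, so we can pad them with $\vz$. \qed
\end{proof}

\subsection{Proofs of Section~\ref{sec:uniform}}

\begin{proof}[of Theorem~\ref{thm:uniform}]
$(\Leftarrow)$ We post-process the output of $s$. On a non-revealing shape $h$, draw $(h',\iota)$ from $\kappa$ and copy atoms along $\iota$. The part of $[t]$ not covered by the left side of~\eqref{eq:rewire} is a nonnegative measure, whose mass is the probability that $s$ has a revealing shape. On a revealing shape the secret is known. We then draw $(h',w')$ from this remainder, normalized, and run the components ourselves.

$(\Rightarrow)$ Let $V$ be a nonempty finite set containing the variables of the law, and take $N|V|$ atoms, with $N$ large. The secrets are all maps $A$ from $V$ to nonempty sets of atoms. On secret $A$, the variable $v$ outputs a uniform element of $A(v)$. Let $K$ be a stochastic matrix with $sK=t$.

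Consider an output $(h,y)$ of $s$, with non-revealing shape $h$ and tuple of atoms $y$. Choose two atoms $a,a'$ that do not occur in $y$. This output is possible under the constant map whose value consists of the atoms of $y$ and $a$, and also under the one with $a'$. So whatever $K$ returns is a possible output of $t$ under both secrets. It is therefore non-revealing and uses only atoms of $y$. Let $\kappa_N(h',\iota\mid h)$ be the average of $K((h,y),(h',y\circ\iota))$ over all $y$ with distinct entries. This is a distribution, if we allow $\iota$ to be any map.

Now draw $A$ as a uniform partition of the atoms into classes of size $N$, run $s$, and apply $K$. Given $(h,w)$, the tuple $y$ has distinct entries with probability $1-o(1)$ as $N\to\infty$. By symmetry it is then uniform among such tuples. The classes of its entries are given by $w$. Hence the result has shape $h'$ and classes $w'$ with probability at least
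\[
(1-o(1))\sum_{h,w,\iota\,:\ w\circ\iota=w'}[s](h,w)\,\kappa_N(h',\iota\mid h).
\]
As $sK=t$, this probability is $[t](h',w')$. For the same reason the result repeats an atom with probability $o(1)$, so $\kappa_N$ gives mass $o(1)$ to non-injective maps. Any limit point of $(\kappa_N)$ is a rewiring. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:axioms}]
The schemes and rules are sound~\cite{AAM}. They turn each term into a nested visible choice among monomials and $\tra$. By the three schemes for $\vch{p}$, such a choice is determined, up to derivable equivalence, by the distribution of its leaves~\cite{Stone}. For a term $t$ this distribution is the image of $[t]$, with revealing shapes sent to $\tra$.

Without hidden choice, the shape $h$ determines $w$. So a rewiring, completed by the remainder as above, couples the leaves $\alpha$ of $s$ with the leaves $\beta$ of $t$ so that $\beta$ divides $\alpha$ or $\alpha=\tra$. In both cases $\alpha\approx\beta\parallel r\refines\beta\parallel\nul\approx\beta$ is derivable for some $r$. Write $s$ and $t$ as the same nested choice over the coupled pairs, and apply monotonicity.

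For the last claim, let each variable $v$ output a fixed symbol with probability $\varepsilon_v$, and otherwise identify the secret. Take a risk with $R(\nul)=1$. Then $R(\alpha)=\prod_v\varepsilon_v^{\alpha_v}$. Equivalent terms give the same polynomial in the $\varepsilon_v$, so their leaves have the same distribution. \qed
\end{proof}

\subsection{Proofs of Section~\ref{sec:fixed}: the ladder}

Measures are nonnegative and finitely supported on $(0,\infty)$, unless stated otherwise. Let $n=4p$ with $p\ge11$ odd, and put
\[
\mu_0=2^{-n},\qquad\mu_1=1/4,\qquad\mu_t=2^{-t}\quad(t\ge2).
\]
We consider measures $\nu_0,\dots,\nu_{n-1}$ with total masses $\mu_0,\dots,\mu_{n-1}$, and write $\nu_t=\nu_{t\bmod n}$. A \emph{comparison}, such as $\cmp{\nu_0^2}{\nu_1^4}$, is the product measure of the set of tuples whose left values have a smaller sum than their right values. One side will always have even indices and the other odd indices. In a tie the even side counts as smaller. For parameters $a,b>0$, define
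\[
\Phi_0=\sum_{i=0}^{n-1}\Big(2^n\cmp{\nu_i^2}{\nu_{i+1}^4}+b\,\cmp{\nu_i^5}{\nu_{i+1}}+a\,\cmp{\nu_{i+11}^5}{\nu_i}\Big).
\]
For a real sequence $m$ and $t\ge0$, define
\begin{align*}
\phi_t(m)={}&2^{-t}(2m_{t+n}-\mu_{t+n})(m_{t+1}^4-m_{t+n+1}^4)\\
&+b\,m_{t+n}^5(m_{t+1}-m_{t+n+1})+a\,(m_t-m_{t+n})\,m_{t+11}^5 .
\end{align*}
Let $\Phi^*=\sum_{t\ge0}\phi_t(\mu)$. This series is geometric from $t=2$ on, so $\Phi^*$ is rational when $a$ and $b$ are.

The \emph{ideal ladder} has infinite support. For each $t\ge1$ it gives $\nu_t$ the mass $\mu_t-\mu_{t+n}$ at the point $6^{-t}$. The total masses are correct, since $\mu_0=\mu_n$. On this ladder the side holding the largest value has the larger sum. Summing over the location of that value gives $\Phi_0=\Phi^*$.

\begin{lemma}\label{lem:station}
For each integer $b>0$ and all large $n$ there is a rational $a\in(0,2^{53}]$ such that $D_u=\sum_t\frac{\partial\phi_t}{\partial m_u}(\mu)$ is zero for all $u>n$ and negative for $u=n$.
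\end{lemma}

\begin{proof}
For $u>n$, the variable $m_u$ occurs in $\phi_t$ for $t=u-n-1$, $u-n$, $u-11$, $u-1$ and $u$. None of these five derivatives involves $\mu_0$ or $\mu_1$. By homogeneity, $D_u=2^{-5(u-n)}(A_n-aB_n)$ with rational $A_n,B_n$ independent of $u$ and $a$. As $n\to\infty$, only $t=u-n$ contributes to the limits, which are $A_n\to1/8$ and $B_n\to2^{-55}$. Take $a=A_n/B_n$. Then $D_n\to2\mu_1^4-1/8<0$. \qed
\end{proof}

We use this $a$ from now on. Given arbitrary measures, we read off a ladder as follows. Define recursively
\[
c_t=\infty\quad(t<n),\qquad c_{t+n}=25v_{t+10}\quad(t\ge0),\qquad m_t=\nu_t(0,c_t],
\]
where $v_t$ is the least $v\ge0$ with $\nu_t(0,v]\ge m_t/2$. Put $z_t=m_t-\mu_t$. Then $z_t=0$ for $t<n$, and $z_n\le0$.

Let $J$ be the least $u\ge2$ with $|z_u|>\mu_u/2$ or $v_u>v_{u-1}/2$. It exists because the supports are finite. Put $N=\max(0,J-22)$. We have
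\begin{equation}\label{eq:mass}
2^{-u-1}\le m_u\le2^{1-u}\qquad(1\le u<J).
\end{equation}
Suppose that $N>0$ and $1\le u\le N+10$, and put $e_u=5c_{u+n-1}=125v_{u+9}$. Before $J$ the medians decrease by a factor of at least two, so
\begin{equation}\label{eq:cuts}
c_{u+n}\le e_u,\qquad 2e_u<v_{u+1}<v_u\le c_u .
\end{equation}
For $0\le u\le N+10$, a value of $\nu_u$ in $(c_{u+n},c_u]$ has \emph{position} $u$. For a given measure these intervals are disjoint. A value at position $u\ge1$ is \emph{low} if it is at most $e_u$. A value at position $u\ge2$ is \emph{high} if it exceeds $5v_{u-1}$. The other values at a position are \emph{regular}. Let $g_u$ and $h_u$ be the masses of the low and the high values at position $u$, with $g_0=h_1=0$. By~\eqref{eq:cuts},
\begin{equation}\label{eq:half}
m_{u+n}+g_u\le m_u/2\qquad(1\le u\le N+10).
\end{equation}
Finally, for any $N\ge0$, let
\[
\Err=2^{-6N}+\sum_{2\le u<N}2^{-5u}(g_u+h_u).
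\]

\begin{lemma}[Rigidity]\label{lem:rigid}
There are $b$, $n$ and $\varepsilon>0$ such that $\Phi_0-\Phi^*\ge\varepsilon\,\Err$ for all measures with the prescribed total masses.
\end{lemma}

\begin{proof}
We write $\varepsilon_0,K_0$ for positive absolute constants, and $K_b$ for constants that depend only on $b$. None depends on $n$. Put $\Theta=2^{-6N}$ and
\[
Z=\sum_{t<N}2^{-4t}z_{t+n}^2,\qquad G=\sum_{u<N}2^{-5u}g_u,\qquad H=\sum_{2\le u\le N+10}2^{-5u}h_u ,
\]
where $H$ is used only if $N>0$. All coefficients of $\Phi_0$ are positive, so we can bound it from below by listing disjoint events in each comparison.

$\bullet$ (The index $J$.) If $|z_J|>\mu_J/2$, then $0\le J-n<N$, and so $Z\ge2^{-6J}\ge\varepsilon_0\Theta$. Otherwise $v_J>v_{J-1}/2$ and $m_J\ge\mu_J/2$. Then two values of $\nu_{J-1}$ that are at most $v_{J-1}$ have a smaller sum than four values of $\nu_J$ in $[v_J,c_J]$. This event contributes at least $2^n(m_{J-1}/2)^2(m_J/2)^4\ge\varepsilon_02^n\Theta$ to $\Phi_0$.

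If $N=0$, the second case applies. As $\Phi^*\le K_b$, the lemma then holds for large $n$. Assume from now on that $N>0$.

$\bullet$ (First comparison.) Let $0\le t<N$, and abbreviate $l=m_{t+n}$, $z=z_{t+n}$ and $\bar\mu=\mu_{t+n}$. Take four values of $\nu_{t+1}$, all at most $c_{t+1}$, and two values of $\nu_t$. By~\eqref{eq:cuts}, the comparison holds in two disjoint events.
\begin{enumerate}
\item Both values of $\nu_t$ are at most $c_{t+n}$, and one of the four exceeds $e_{t+1}$.
\item For $t\ge1$: both values of $\nu_t$ are at most $e_t$, they are not both at most $c_{t+n}$, and one of the four is at least $v_{t+1}$.
\end{enumerate}
In both events the largest of the four has position $t+1$. So, within one comparison, they are disjoint from the events for other $t$ and from the event for $J$. Their total measure is at least $l^2W+(2lg_t+g_t^2)W'$, where by~\eqref{eq:half}
\[
W=m_{t+1}^4-(m_{t+n+1}+g_{t+1})^4\ \ge\ W'=\tfrac{15}{16}m_{t+1}^4 .
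\]
The number $2lg_t+g_t^2=2\bar\mu g_t+(z+g_t)^2-z^2$ is nonnegative. It is thus at least half of itself, hence at least $\bar\mu g_t-z^2/2$. Also $l^2=z^2+\bar\mu(2l-\bar\mu)$. The contribution to $\Phi_0$ is therefore at least
\begin{equation}\label{eq:first}
2^{-t}(2l-\bar\mu)W+W'\big(2^{n-1}z^2+2^{-t}g_t\big).
\end{equation}

$\bullet$ (Second comparison.) For $t<N$, a regular value at position $t+1$ exceeds the sum of five values of $\nu_t$ that are at most $c_{t+n}$. This contributes
\begin{equation}\label{eq:second}
b\,l^5(m_{t+1}-m_{t+n+1}-g_{t+1}-h_{t+1}).
\end{equation}
For $2\le u\le N+10$, a high value at position $u$ exceeds the sum of five values of $\nu_{u-1}$ that are at most $v_{u-1}$. These events contribute at least $\sum_ub\,h_u(m_{u-1}/2)^5\ge\varepsilon_0bH$. The value on the right distinguishes all these events.

$\bullet$ (Third comparison.) For $t<N$, a value at position $t$ exceeds $25v_{t+10}$. So it exceeds the sum of five values of $\nu_{t+11}$ that are at most $\min(c_{t+11},5v_{t+10})$. This contributes
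\begin{equation}\label{eq:third}
a\,(m_t-m_{t+n})(m_{t+11}-h_{t+11})^5 .
\end{equation}

$\bullet$ (Collecting terms.) If we delete $g$ and $h$ from the first summand of~\eqref{eq:first}, from~\eqref{eq:second} and from~\eqref{eq:third}, their sum becomes $\phi_t(m)$. In~\eqref{eq:third} this costs at most $K_0H$ in total, by~\eqref{eq:mass} and $a\le2^{53}$. For the other two, put $y=g_{t+1}+h_{t+1}\le2^{-t}$. We have $l\le2^{1-t}$ and $l\le|z|+2^{-n-t}$, so the cost is at most
\[
K_b2^{-4t}\big(|z|+2^{-n-t}\big)y\ \le\ K_b\big(2^{n/2}2^{-4t}z^2+2\cdot2^{-n/2}2^{-5t}y\big).
\]
Here we used $|z|y\le2^{n/2}z^2+2^{-n/2}y^2$. Sum over $t$, noting that $2^{-5N}g_N\le\Theta$. With either case for $J$, we obtain
\begin{align}\label{eq:collect}
\Phi_0\ \ge\ \sum_{t<N}\phi_t(m)&+\varepsilon_0\big(2^nZ+2^n\Theta+G+bH\big)-K_0H\notag\\
&-K_b\big(2^{n/2}Z+2^{-n/2}(G+H)+\Theta\big).
\end{align}

$\bullet$ (Expansion at $\mu$.) When the five arguments of $\phi_t$ lie in $[0,2^{1-t}]$, its derivatives of order $j\le2$ are at most $K_b2^{-(6-j)t}$ in absolute value. The arguments lie there at $\mu$ for all $t$, and at $m$ for $t<N$. Let $\tilde z_u=z_u$ for $u<N+n$, and $\tilde z_u=0$ otherwise. Replacing $m$ by $\mu+\tilde z$ affects only the term $t=N-1$ of the sum, by at most $K_b\Theta$.

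Let $\zeta_t$ be the sum of $\tilde z_u^2$ over the five arguments of $\phi_t$, and put $\Lambda_t=\phi_t(\mu)+\nabla\phi_t(\mu)\cdot\tilde z$. Taylor's formula and the AM--GM inequality give, respectively,
\begin{align*}
\phi_t(\mu+\tilde z)&\ge\Lambda_t-K_b2^{-4t}\zeta_t &&(t<N),\\
|\Lambda_t|&\le K_b(2^{-6t}+2^{-4t}\zeta_t)&&(t\ge N).
\end{align*}
A nonzero $\tilde z_u$ has $n\le u<N+n$. It occurs in at most five $\zeta_t$, all with $t\ge u-n-1$. Hence $\sum_t2^{-4t}\zeta_t\le K_0Z$. By Lemma~\ref{lem:station} and $z_n\le0$, we have $\sum_{t\ge0}\Lambda_t=\Phi^*+D_nz_n\ge\Phi^*$. Therefore
\[
\sum_{t<N}\phi_t(m)\ \ge\ \Phi^*-K_b(Z+\Theta).
\]
Substitute this in~\eqref{eq:collect}. Choose $b$ with $\varepsilon_0b\ge K_0+\varepsilon_0$, and then choose $n$ large. We get $\Phi_0-\Phi^*\ge\frac12\varepsilon_0(\Theta+G+H)\ge\frac12\varepsilon_0\Err$. \qed
\end{proof}

The parameters $a$, $b$ and $n=4p$ are now fixed.

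\subsection{Proofs of Section~\ref{sec:fixed}: the computation}

\paragraph{A machine as a recurrence.}
A counter machine has increments, a halting instruction, and tests. A test branches on whether a counter is zero, and decrements it if it is not. Such machines compute all partial recursive functions~\cite{Minsky}. So we can fix one, starting with an increment, for which the set $\mathcal H$ of all $w$ such that it halts from the counters $(w^2,0,\dots,0)$ is $\Sigma^0_1$-complete.

Use a coordinate $\mathit{cnt}_j$ for each counter, coordinates $\mathit{at}_q$ and $\mathit{run}_q$ for each instruction $q$, and a coordinate $\mathit{zero}_q$ for each test $q$. Let $d$ be the number of coordinates. The \emph{flow} through an increment $q$ is $\mathit{run}_q$. The flows through the zero and nonzero branches of a test $q$ are $\mathit{zero}_q$ and $\mathit{run}_q-\mathit{zero}_q$. Let $A_0$ be the linear map that simultaneously
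\begin{itemize}
\item sets $\mathit{run}_q$ to $\mathit{at}_q$;
\item sets $\mathit{zero}_q$ to $\mathit{at}_q-\mathit{cnt}_j$, where $q$ tests counter $j$;
\item sets $\mathit{at}_q$ to the total flow into $q$;
\item adds to $\mathit{cnt}_j$ the flows through its increments, and subtracts the flows through the nonzero branches of its tests.
\end{itemize}
Encode a configuration by its counters, by $\mathit{at}_q=1$ for the current instruction, and by zeros elsewhere. Two applications of $x\mapsto(A_0x)_+$ then perform one instruction, and all $\mathit{at}_q$ vanish after the first of them. Here and below, positive parts, products and roots of vectors are taken coordinatewise.

Let $A$ be $A_0$ times a positive rational square, chosen so that the Euclidean operator norm satisfies $\|A\|\le2^{-n}$. Let $x_0$ be the initial configuration times a positive rational square, chosen so that $\|x_0\|^{1/2}\le2^{-2-p}/(4d)$. Put $x_{s+1}=(Ax_s)_+$. Let coordinate $1$ be $\mathit{at}_q$ for the halting instruction. By homogeneity, $w\in\mathcal H$ if, and only if, $x_{s,1}\ne0$ for some $s$.

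For $\xi=(\xi',\xi'')$ and $\chi=(\chi',\chi'')$ in $\reals^d\times\reals^d$, define the homogeneous quartics
\[
Q_0(\xi,\chi)=\|(\chi')^2-(\chi'')^2-A(\xi')^2\|^2+\|\chi'\chi''\|^2,\qquad Q=8Q_0-(\xi'_1)^4 ,
\]
where $A$ is applied to the vector $(\xi')^2$. Since $u^2-(u^2-v^2)_+=\min(u^2,v^2)\le|uv|$ for real $u,v$, we have
\begin{equation}\label{eq:step}
\big\|(\chi')^2-(A(\xi')^2)_+\big\|\le\sqrt{2Q_0(\xi,\chi)} .
\end{equation}
Put $\xi_0^*=(\sqrt{x_0},0)$ and $\xi^*_{s+1}=(\sqrt{(Ax_s)_+},\sqrt{(-Ax_s)_+})$. Then $Q(\xi_s^*,\xi^*_{s+1})=-x_{s,1}^2$. The vectors $\xi_0^*$ and $\xi_1^*$ are rational, because before scaling all entries of $x_0$ and $Ax_0$ lie in $\{0,1,\pm w^2\}$.

\paragraph{Writing the run on the ladder.}
Let $t_s=2+2ps$ and $u_s=t_s+p$. Each $t_s$ is even and each $u_s$ is odd. By our scaling, every entry of $\xi^*_s$ has absolute value at most $\mu_{u_s}/(4d)$.

For $s\in\{0,1\}$, we write $\nu_{u_s}$ as a sum of $4d$ measures $\nu_{u_s}^{j,\pm}$, for $1\le j\le2d$, which we call \emph{colours}. Their total masses are prescribed to be
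\begin{equation}\label{eq:colour}
\mu_{u_s}/(4d)\pm\xi^*_{s,j}/2 .
\end{equation}
Let $\lambda_s$ be the vector of signed measures $(\nu_{u_s}^{j,+}-\nu_{u_s}^{j,-})_j$, and define
\[
\Phi_1=\cmp{Q(\lambda_0,\lambda_1)}{\nu_{t_0}^2}+\cmp{Q(\lambda_1,\lambda_0)}{\nu_{t_1}^2}.
\]
This is expanded multilinearly into comparisons with four colours on the left.

\begin{lemma}\label{lem:run}
There is a constant $K_1$, independent of $w$, such that if $w\notin\mathcal H$, then $\Phi_1\ge-K_1\Err$ for all measures with the prescribed total masses.
\end{lemma}

\begin{proof}
Implied constants may now depend on $n$ and $Q$. If $N\le n$, the claim holds because $\Phi_1$ is bounded and $\Err\ge2^{-6n}$. So let $N>n$, and give position $\infty$ to values that have none.

Consider a tuple in one of the comparisons. Call it \emph{good} if its least position $t$ is below $N-n$ and all its values at positions below $t+n$ are regular. For $t\le N-n$, each measure has mass at most $2^{1-t}$ at positions $t$ and beyond, by~\eqref{eq:mass}. So the tuples that are not good have measure $O(\Err)$.

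In a good tuple, a value at position $t$ exceeds $125v_{t+9}$. Each value on the other side has position at least $t+p$. If that position is $u<t+n$, the value is at most $5v_{u-1}\le5v_{t+9}$. Otherwise it is at most $c_u\le25v_{t+9}$ for some $u\in[t+n,t+2n)$. The other side has at most four values. So the side that holds position $t$ has the strictly larger sum.

Up to $O(\Err)$, each comparison is therefore the measure of the tuples whose least position is some $t_s<N-n$. Put $\xi_s=\lambda_{s\bmod2}(0,c_{u_s}]$ and $W_s=m_{t_s}^2-m_{t_s+n}^2$. The first positions of the two coloured measures after $t_s$ are $u_s$ and $u_{s+1}$. Hence
\begin{equation}\label{eq:run}
\Phi_1=\sum_{s\,:\ t_s<N-n}W_s\,Q(\xi_s,\xi_{s+1})+O(\Err).
\end{equation}
By~\eqref{eq:mass} and~\eqref{eq:half}, the weights $W_s$ are positive and decreasing in this range.

Let $\delta_s=\|(\xi_s')^2-x_s\|$. We have $\delta_0=0$ by~\eqref{eq:colour}. From~\eqref{eq:step} and $\|A\|\le1/2$ we get $\delta_{s+1}^2\le\delta_s^2/2+4Q_0(\xi_s,\xi_{s+1})$. Summing over the range in~\eqref{eq:run}, with its decreasing weights, gives
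\[
\sum W_s\delta_s^2\le8\sum W_sQ_0(\xi_s,\xi_{s+1}).
\]
As $w\notin\mathcal H$, we have $x_{s,1}=0$, and so $(\xi'_{s,1})^4\le\delta_s^2$. The sum in~\eqref{eq:run} is thus nonnegative. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:sums}]
Fix a rational $\varepsilon'\in(0,\varepsilon/K_1]$, and let $\Phi=\Phi_0-\Phi^*+\varepsilon'\Phi_1$. If $w\notin\mathcal H$, then $\Phi\ge0$ by Lemmas~\ref{lem:rigid} and~\ref{lem:run}.

Suppose that $w\in\mathcal H$. Colour the ideal ladder so that, for every $s\ge0$, the colours of $\nu_{u_s}$ have the masses~\eqref{eq:colour} on $(0,6^{-u_s}]$. This is possible because these numbers lie between $\mu_{u_s}/(8d)$ and $3\mu_{u_s}/(8d)$, so they decrease from $s$ to $s+2$ and tend to zero. Then $\Phi_0=\Phi^*$ and
\[
\Phi_1=\sum_s(\mu_{t_s}^2-\mu_{t_s+n}^2)\,Q(\xi_s^*,\xi_{s+1}^*)<0 .
\]
Move all mass below $6^{-M}$ to that point. For large $M$ this gives finitely supported measures with $\Phi<0$.

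Next, divide each uncoloured measure and each colour by its total mass, which is a positive rational computable from $w$. Let $X_i$ be $T/6$ plus a value drawn from the $i$th of these distributions if its ladder index is even, and $T/6$ minus such a value if it is odd. Each comparison has six values. So it becomes a rational multiple of $\Pr[S_\alpha\le T]$ or of $1-\Pr[S_\alpha\le T]$. Thus $\Phi$ becomes a threshold form $\Psi'$, with coefficients $F'_\alpha$ computable from $w$. If $w\notin\mathcal H$, it is nonnegative whenever the even variables lie above $T/6$ and the odd ones below.

To remove this side condition, take four more variables $U,V,U',V'$ and put
\begin{align*}
P={}&\sum_{\text{even}}\Pr[X_i+U\le T]+6\Pr[V+U>T]+\Pr[V_1+\dots+V_6\le T]\\
&+\sum_{\text{odd}}\Pr[X_i+U'>T]+6\Pr[V'+U'\le T]+\Pr[V'_1+\dots+V'_6>T],
\end{align*}
where the $V_j$ and $V_j'$ are independent copies. If $X_i+U>T$, all $V_j+U\le T$, and $\sum V_j>T$, then $X_i>\max V_j>T/6$. Likewise, if $X_i+U'\le T$, all $V'_j+U'>T$, and $\sum V'_j\le T$, then $X_i<\min V_j'\le T/6$. So each $X_i$ violates its side condition with probability at most $P$. Replacing the offending values by permitted ones changes each probability in $\Psi'$ by at most $6P$. Hence $\Psi_w=\Psi'+6(\sum_\alpha|F'_\alpha|)P$ satisfies the first claim.

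For the second claim take $T=6$ and the finite measures above. Their values lie in $(2\eta,1)$ for some $\eta>0$, so all $X_i$ are nonnegative. The constants $V=1+\eta$, $U=5-2\eta$, $V'=1-\eta$ and $U'=5+2\eta$ give $P=0$, so $\Psi_w=\Phi<0$. \qed
\end{proof}

\subsection{Proofs of Section~\ref{sec:fixed}: the transfer}

\begin{proof}[of Theorem~\ref{thm:transfer}, second claim]
Let $\calx=\{0,\dots,k\}$ and $M>0$. A finitely supported random vector $L\in[0,\infty)^k$ defines a channel by
\[
C(0,u)=\Pr[L=u],\qquad C(c,u)=e^{-Mu_c}\Pr[L=u]\quad(1\le c\le k),
\]
with one more output that takes the remaining mass of each row. Assign the vectors $X_i\mathbf e_k$ to $\vx_i$, $\mathbf e_j$ to $\vy_j$, and $(T+1)\mathbf e_k$ to $\vz$, where the $\mathbf e_j$ are the unit vectors. Let $\theta=(T+1)\mathbf e_k$, and take the two-action risk with $\psi(v)=\min(v_0,\sum_{c\ge1}e^{M\theta_c}v_c)$.

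Let $L_\beta$ be the sum of independent vectors for the factors of $\beta$. As $M\to\infty$,
\[
R(\beta)=\E\min\Big(1,\sum_ce^{M(\theta_c-L_\beta(c))}\Big)\ \longrightarrow\ \Pr[\exists c:\ L_\beta(c)\le\theta_c].
\]
So $R(\nul)=R(\vz\omega_j)=1$ and $R(\vz\vY)\to0$. Both $R(\vY\alpha)$ and $R(\vY\vU^2\alpha)$ tend to $\Pr[S_\alpha\le T]$. The left side of~\eqref{eq:transfer} thus tends to $\Psi(X,T)<0$. \qed
\end{proof}

For the first claim, fix an assignment and a risk. If $R(\nul)=0$, every term of~\eqref{eq:transfer} vanishes, so we scale to $R(\nul)=1$. By continuity we may assume that all entries of the assigned channels are positive. Then $\Pi\ge R(\vz\vY)>0$. In the rest of this subsection, implied constants depend only on $k$.

Let $p_x=\ell(w_0,x)$, where $w_0$ is an optimal action for $\nul$. Then $\sum_xp_x=1$ and $\psi(v)\le\sum_xp_xv_x$. Fix $x$ with $p_x>0$, and number the other secrets $1,\dots,k$. For a monomial $\beta$ with channel $C$, draw $o$ from row $x$ and put $L_\beta(c)=\log(C(x,o)/C(c,o))$. Multiplying monomials adds independent vectors. Also $\E e^{-L_\beta(c)}=1$, so
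\begin{equation}\label{eq:tail}
\Pr[L_\beta(c)<-t]\le e^{-t}.
\end{equation}
Listing the coordinate of $x$ first, define
\[
f(u)=\min\big(1,\ \psi(1,e^{-u_1},\dots,e^{-u_k})/p_x\big).
\]
As $\psi$ is monotone, homogeneous and concave, $f$ has the following properties.
\begin{enumerate}
\item[(a)] It is nonincreasing, and $f(u+t\one)\ge e^{-t}f(u)$ for $t\ge0$.
\item[(b)] It is concave in $(e^{-u_c})_c$. By Jensen's inequality, its expectation does not increase when we add to its argument an independent $L_\beta$, or an independent $L_\beta(c)\mathbf e_c$.
\end{enumerate}
Put
\[
R_x(\beta)=p_x\E f(L_\beta)=\sum_v\min(p_xv_x,\psi(v)),
\]
where $v$ ranges over the columns of $C$. Then $R_x(\beta)\le R(\beta)$ and
\[
p_x-R_x(\beta)=\sum_v(p_xv_x-\psi(v))_+\le1-R(\beta).
\]
With $\eta=\Pi/p_x$, it follows that
\begin{equation}\label{eq:eta}
\E f(L_{\vz\vY})+\sum_j\E\big[1-f(L_{\vz\omega_j})\big]\le\eta .
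\end{equation}

\begin{lemma}[One ratio for each variable]\label{lem:own}
The secrets other than $x$ can be numbered so that, for independent $L_\gamma$ and $L_{\vy_j}$,
\[
\E\min\big(1,e^{L_\gamma(j)-L_{\vy_j}(j)}\big)=O(\eta)
\]
whenever $\gamma$ is empty, or $j<k$ and $\gamma$ divides $\tau$.
\end{lemma}

\begin{proof}
Let $\delta=1/(2k^2)$, $\delta'=\delta^{k^2}/2$, $\Lambda=\log(k/\delta')$ and $s=\log(1/(4\eta))$. We may assume that $\eta<\delta'/2$ and $s\ge2\Lambda$, as the bound is trivial otherwise.

Fix a value $z$ of $L_\vz$ for which~\eqref{eq:eta} holds conditionally on $L_\vz=z$. Put $\tilde f(u)=f(z+u)$. Then $\E\tilde f(L_\vY)\le\eta$, and by (b)
\begin{equation}\label{eq:fail}
\E[1-\tilde f(L_\beta)]\le\eta\qquad\text{if $\beta$ divides some $\omega_j$.}
\end{equation}
Choose numbers $q_{i,c}$ with $\Pr[L_{\vy_i}(c)>q_{i,c}]\le\delta\le\Pr[L_{\vy_i}(c)\ge q_{i,c}]$, and let $b_c=\max(0,\max_iq_{i,c})$. If $b_c>0$, pick one $i$ attaining the maximum and say that $\vy_i$ \emph{owns} $c$. With probability at least $1/2$ we have $L_\vY\le kb$, so $\tilde f(kb)\le2\eta$. By (a),
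\begin{equation}\label{eq:success}
\tilde f(u)\le1/2\qquad\text{for all }u\ge kb-s\one .
\end{equation}

$\bullet$ (Each variable owns a coordinate.) Let $\beta_j=\prod_{i\ne j}\vy_i^{k^2}$. For each coordinate $c$ owned by a variable other than $\vy_j$, reserve $k$ copies of its owner in $\beta_j$, using different copies for different $c$. With probability at least $\delta^{k^2}$, each reserved copy is at least $b_c$ in the coordinate $c$ for which it was reserved. By~\eqref{eq:tail}, the copies not reserved for $c$ sum to less than $-\Lambda$ in coordinate $c$ with probability at most $\delta'/k$. So the event
\[
\mathcal E_j:\qquad L_{\beta_j}(c)\ge\begin{cases}-\Lambda&\text{if $\vy_j$ owns $c$,}\\ kb_c-\Lambda&\text{otherwise,}\end{cases}\qquad\text{for all $c$,}
\]
has probability at least $\delta'$. If $\vy_j$ owned no coordinate, \eqref{eq:fail} and~\eqref{eq:success} would give $\delta'/2\le\eta$. So each of the $k$ variables owns exactly one of the $k$ coordinates. Number them so that $\vy_j$ owns $j$.

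$\bullet$ (Its other coordinates are small.) Let $B=L_{\vy_j}$ and $i\ne j$. Suppose that $B(i)\ge kb_i-s+\Lambda$, that $B\ge(\Lambda-s)\one$, and that an independent $L_{\beta_i}$ satisfies $\mathcal E_i$. Then $B+L_{\beta_i}\ge kb-s\one$. As $\vy_j\beta_i$ divides $\omega_i$, we get from~\eqref{eq:tail}, \eqref{eq:fail} and~\eqref{eq:success} that
\[
\Pr[B(i)\ge kb_i-s+\Lambda]\le2\eta/\delta'+ke^{\Lambda-s}=O(\eta).
\]

$\bullet$ (Replacing it by $\gamma$.) Take independent $B$, $\Gamma=L_\gamma$, $W=L_{\vY/\vy_j}$ and $W'=L_{\beta_j}$. Outside an event of probability $O(\eta)$, all $i\ne j$ satisfy $B(i)<kb_i-s+\Lambda$ and $\Gamma(i)\ge2\Lambda-s$. If also $\mathcal E_j$ holds, then
\[
B\le\Gamma+W'+t\one,\qquad\text{where}\quad t=\Lambda+(B(j)-\Gamma(j))_+ .
\]
In that case (a) gives $\tilde f(B+W)\ge e^{-t}\tilde f(\Gamma+W+W')$, and hence
\[
e^{-t}\le\tilde f(B+W)+\big(1-\tilde f(\Gamma+W+W')\big).
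\]
Both terms on the right have expectation at most $\eta$, since $\gamma(\vY/\vy_j)\beta_j$ divides $\omega_j$. The event $\mathcal E_j$ is independent of $t$. So $\delta'\,\E e^{-t}=O(\eta)$, which is the claim. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:transfer}, first claim]
We use the numbering of Lemma~\ref{lem:own}. By Jensen's inequality, the lemma remains true when $\vy_j$ is replaced by any multiple of $\vy_j$. Take independent vectors $L_\vY,L_\vU,L'_\vU,L_\alpha$, and define
\[
h(u)=\E f(L_\vY+L_\vU+u\mathbf e_k),\qquad P_x(\alpha)=\E h(L_\alpha(k)).
\]

$\bullet$ (A threshold.) The function $h$ is nonincreasing, takes values in $[0,1]$, and does not depend on $\alpha$. On the finitely many values of the $L_\alpha(k)$, it therefore equals $\Pr[u\le T]$ for some real random variable $T$. Apply the hypothesis to $X_i=L_{\vx_i}(k)$ and average over $T$. This gives
\begin{equation}\label{eq:threshold}
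F_0+\sum_\alpha F_\alpha P_x(\alpha)\ge0 .
\end{equation}

$\bullet$ (Two bounds.) By the lemma, outside an event of probability $O(\eta)$, all $j<k$ satisfy $L_\vU(j)\ge L_\alpha(j)$ and $L'_\vU(j)+L_\alpha(j)\ge0$. Using (a) and then (b), we get
\begin{align*}
P_x(\alpha)&\le\E f\big(L_\vY+L_\alpha+L_\vU(k)\mathbf e_k\big)+O(\eta)\le\E f(L_{\vY\alpha})+O(\eta),\\
\E f(L_{\vY\vU^2\alpha})&\le\E h\big(L'_\vU(k)+L_\alpha(k)\big)+O(\eta)\le P_x(\alpha)+O(\eta).
\end{align*}
Multiplying by $p_x$ gives
\begin{equation}\label{eq:sandwich}
R_x(\vY\vU^2\alpha)-O(\Pi)\ \le\ p_xP_x(\alpha)\ \le\ R_x(\vY\alpha)+O(\Pi).
\end{equation}

$\bullet$ (Summing over secrets.) Below, $x$ and $x'$ range over the secrets of positive weight $p_x$. Every column $v$ satisfies
\[
\psi(v)\le\sum_x\min(p_xv_x,\psi(v))\le\psi(v)+\sum_{x\ne x'}\min(p_xv_x,p_{x'}v_{x'}).
\]
The upper bound follows by separating the $x$ with the largest $p_xv_x$. Suppose that $\vY$ divides $\beta$ and that $p_x\ge p_{x'}$. Summed over the columns of $\beta$, the term for this pair is at most $p_x\E\min(1,e^{-L_\beta(x')})$, with $L_\beta$ taken under $x$. By the lemma this is $O(\Pi)$. Hence $\sum_xR_x(\beta)=R(\beta)+O(\Pi)$.

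Sum~\eqref{eq:sandwich} over $x$, and use $R(\vY\alpha)-R(\vY\vU^2\alpha)\le\Pi$. We obtain
\[
R(\vY\alpha)=\sum_xp_xP_x(\alpha)+O(\Pi).
\]
Averaging~\eqref{eq:threshold} with the weights $p_x$ now gives~\eqref{eq:transfer}, for a constant $K$ that depends only on $k$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main} and Corollary~\ref{cor:calculus}]
By continuity, an invalid law is refuted by rational channels and rational losses. These can be enumerated, so validity is in $\Pi^0_1$. Proposition~\ref{prop:sums}, Theorem~\ref{thm:transfer} and Proposition~\ref{prop:risk} compute from $w$ a law that is valid on $\calx$ if, and only if, $w\notin\mathcal H$. It has $r+k+1=r+|\calx|$ variables. This proves the theorem.

A $\Pi^0_1$-complete set is not recursively enumerable, which gives the first part of the corollary. Validity for channels with a bounded number of outputs is a sentence in the decidable theory of the real field. So a computable bound on counterexamples would make validity decidable. \qed
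\end{proof}

\subsection{Proofs of Section~\ref{sec:bit}}

\begin{proof}[of Proposition~\ref{prop:three}]
Let an optimal rule for one run guess $0$ with probability $u$ under secret $0$, and with probability $q$ under secret $1$. Then $R(C)=(1-u)+\lambda q$. Put $\delta=1-R(C)=u-\lambda q\ge0$.

Let $\varphi$ be affine with $|\varphi|\le1$ on $[0,1]$. Apply the rule to three runs. If it guesses $0$ in zero, one, two or three of them, guess $0$ with probability $0$, $(1+\varphi(0))/3$, $(2+\varphi(1))/3$ or $1$, respectively. This turns a probability $t$ of guessing $0$ into $t+t(1-t)\varphi(t)$. So the risk drops by at least
\[
u(1-u)\varphi(u)-\lambda q(1-q)\varphi(q).
\]
Suppose that $q\le1/2$. The choice $\varphi(t)=(1-u-q+t)/2$ gives $(1-u)(1-q)\delta/2\ge(1-u)\delta/4$. The choice $\varphi(t)=t-u$ gives $\lambda q(1-q)(u-q)\ge\lambda q\delta/2$. One of $1-u$ and $\lambda q$ is at least $R(C)/2$, so the drop is at least $R(C)\delta/8$.

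If $q>1/2$, then $u>1/2$. The choice $\varphi(t)=(t-u-q)/2$ gives $uq(\lambda-1+\delta)/2\ge\delta/8$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:bit}]
Let $\sum G_\beta R(\beta)\ge0$ be the risk inequality obtained from $w$ for $k=1$, and let $\|G\|=\sum|G_\beta|$. Take a new variable $\vy$, and a common multiple $\sigma$ of $\vy^3$ and all the $\beta$. Put $\Delta=R(\vy)-R(\sigma)$ and consider
\begin{equation}\label{eq:pure}
\sum_\beta G_\beta\big(R(\beta)-R(\sigma)\big)+17\|G\|\,\Delta\ \ge\ 0 .
\end{equation}
When $\vy$ identifies the secret, this is the original inequality. So validity of~\eqref{eq:pure} implies validity of the original.

Conversely, suppose that the original is valid, and take a risk of the form~\eqref{eq:binary}. By Proposition~\ref{prop:three}, $16\Delta\ge\min(R(\vy),1-R(\vy))$. If $R(\vy)\le16\Delta$, then $R(\sigma)\le16\Delta$, and~\eqref{eq:pure} follows from the original. Otherwise $0\le R(\beta)-R(\sigma)\le1-R(\sigma)\le17\Delta$ for all $\beta$, and~\eqref{eq:pure} holds again.

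The coefficients of~\eqref{eq:pure} sum to zero. By Proposition~\ref{prop:risk} it yields a law without constants that is valid on $\{0,1\}$ if, and only if, $w\notin\mathcal H$. \qed
\end{proof}

\end{document}
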